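\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[A Finite-Length Proof of the Newton--HUM Existence Theorem]
{A Finite-Length Proof of the A Posteriori Newton--HUM Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65J15, 47J25, 93B05, 65G20}
\keywords{Newton--Kantorovich theorem, right inverse, Hilbert Uniqueness
Method, semilinear wave control, validated numerics}

\begin{document}

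\begin{abstract}
We give a short, self-contained proof of the a posteriori existence theorem
that Nguyen, Tran, and Tu use to certify controls for Galerkin
approximations of wave equations. The theorem concerns a map between Hilbert
spaces whose derivative is Lipschitz on a ball and has a bounded right
inverse at the center. Under explicit smallness and radius conditions, it
provides a nearby zero that is unique in a specified slice of the ball. We
bound the total length of the correction sequence by one telescoping sum.
This single bound shows that the sequence is well defined, that it converges,
and that its limit lies within the stated radius. We use no fixed-point
theorem, geometric series, or majorizing sequence. The existence argument
also applies, unchanged, in Banach spaces and when the smallness condition
holds with equality.
\end{abstract}

\maketitle

\section{Introduction}

Exact controllability asks for a control that carries a system from a given
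state to a given target. For linear wave equations, the Hilbert Uniqueness
Method (HUM) obtains such a control from an observability
inequality~\cite{Lions}. Semilinear wave equations have been treated by
fixed-point arguments and by constructive least-squares methods; see, for
instance, \cite{Zuazua,MunchTrelat}. A computed control generally misses the
target by a small amount, and it is then natural to ask whether an exact
control lies nearby.

In the work~\cite{NTT}, Nguyen, Tran, and Tu answer this question with an a
posteriori theorem, which they apply to Galerkin systems by means of interval
arithmetic. Their main theorem \cite[Theorem~3.1]{NTT} uses three constants
associated with the endpoint map: a bound \(\varepsilon\) for the terminal
error, a bound \(\gamma\) for a right inverse of the derivative, and a
Lipschitz constant \(L\) for the derivative. If \(h=2L\gamma^2\varepsilon<1\)
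and the Lipschitz bound holds on a large enough ball, then an exact control
exists within the Kantorovich radius of the candidate.

Results of this type have two standard proofs. The first verifies that a
correction map preserves a ball and contracts it, and then invokes the Banach
fixed-point theorem. This is the proof in~\cite{NTT}, and it is the usual one
in validated numerics; see \cite{HLM} and the recent accounts in
\cite[Section~2]{Ayala} and \cite[Section~2]{WMG}. The second is
Kantorovich's majorant method, which compares the corrections with the
increments of an auxiliary scalar sequence \cite[Chapter~XVIII]{KA}; see also
\cite{Dubin,KZ}. For the full Newton iteration, concise or simplified
treatments include \cite{Ortega,FS,CM,LS}, as well as the proof of Argyros
and Ren by telescoping scalar majorizing series~\cite{AR}.

In this paper, we prove \cite[Theorem~3.1]{NTT}, with the same hypotheses and
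constants, by estimating the length \(s_n\) of the polygon formed by the first
\(n\) corrections. We show that
\[
 s_{n+1}\le\varepsilon+\frac{L\gamma^2}{2}\,s_n^2 .
\]
Hence \(s_n\) never exceeds the smallest fixed point of the right-hand side,
which is the radius in the theorem. A polygon of bounded length stays in a
ball and converges, so one estimate gives both properties.

The ingredients are classical. The iteration is the modified Newton method,
which Graves used for surjective derivatives~\cite{Graves}. We take the
reduction to a slice and the correction map from~\cite{NTT}. The difference
estimate \eqref{eq:difference} is familiar from Picard iteration for quadratic
equations; see, e.g.,~\cite{Cannone}. The idea of summing step lengths by
telescoping also underlies Caristi's theorem~\cite{Caristi,BH}. The closest
earlier argument is Kantorovich's, and our proof can be viewed as a shortening
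of it. Our contribution is only the observation that the actual length
satisfies the scalar recursion as an inequality, so that the auxiliary
sequence and the comparison with it can be removed. We do not know of an
earlier proof in this form.

The paper has the following structure. In Section~\ref{sec:setting}, we recall
the endpoint map and fix notation. In Section~\ref{sec:theorem}, we state and
prove the theorem. We treat the limiting case \(h=1\) in
Section~\ref{sec:limit}, and we compare the proof with the two standard ones
in Section~\ref{sec:conclusion}.

\section{Endpoint map and abstract setting}\label{sec:setting}

The motivating problem in~\cite{NTT} is the equation
\[
 \partial_{tt}u-\Delta u+g(u)+\alpha u+f\,\mathbf 1_\omega=0
 \qquad\text{in }(0,T)\times\Omega,
\]
with homogeneous Dirichlet conditions and fixed initial data. The endpoint map
\(\F\) sends a control \(f\) to the difference between
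\((u(T),\partial_tu(T))\) and the target, so its zeros are the exact controls.
When the linearized equation is exactly controllable, HUM supplies a right
inverse of \(D\F\). The same description applies to the Galerkin systems. As
in~\cite{NTT}, the theorem itself is abstract and uses no property of the wave
equation.

From now on, \(\V\) and \(\E\) are Hilbert spaces unless we say otherwise,
\(\mathcal U\subset\V\) is open, and \(\F:\mathcal U\to\E\). We write
\(\norm{\cdot}\) for all vector and operator norms, \(B_\rho(\bar f)\) for the
open ball in \(\V\) with center \(\bar f\) and radius \(\rho\), and
\(\overline B_r=\{y\in\E:\norm{y}\le r\}\).

Besides the chain rule, we use two elementary facts, both valid in Banach
spaces. First, if \(\K\) is continuously Fr\'echet differentiable on an open
convex set containing \(y\) and \(z\), then the fundamental theorem of
calculus gives
\begin{equation}\label{eq:ftc}
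 \norm{\K(y)-\K(z)}
 \le\norm{y-z}\int_0^1\norm{D\K(ty+(1-t)z)}\,\mathrm dt .
\end{equation}
Second, a sequence with \(\sum_j\norm{y_j-y_{j-1}}<\infty\) is Cauchy and
therefore converges.

\section{The a posteriori existence theorem}\label{sec:theorem}

\begin{theorem}[{\cite[Theorem~3.1]{NTT}}]\label{thm:main}
Let \(\rho\in(0,\infty]\), and let \(\F\) be continuously Fr\'echet
differentiable on a ball \(B_\rho(\bar f)\subset\mathcal U\). We assume that
constants \(L\ge0\), \(\gamma>0\), \(\varepsilon\ge0\) and a bounded linear
operator \(R:\E\to\V\) satisfy
\begin{gather}
 \norm{D\F(f)-D\F(w)}\le L\norm{f-w},
 \qquad f,w\in B_\rho(\bar f),\label{eq:lipschitz}\\
 D\F(\bar f)R=I_\E,\qquad \norm{R}\le\gamma,\qquad
 \norm{\F(\bar f)}\le\varepsilon.\label{eq:data}
\end{gather}
We also assume that
\begin{equation}\label{eq:smallness}
 h:=2L\gamma^2\varepsilon<1,\qquad
 r_*:=\frac{2\varepsilon}{1+\sqrt{1-h}}<\frac{\rho}{\gamma}.
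\end{equation}
Then exactly one \(y^*\in\overline B_{r_*}\) satisfies \(\F(\bar f+Ry^*)=0\).
The point \(f^*=\bar f+Ry^*\) obeys \(\norm{f^*-\bar f}\le\gamma r_*\), and
\(\F\) has no other zero in \(\bar f+R\overline B_{r_*}\).
\end{theorem}

\begin{proof}
We set \(a=L\gamma^2/2\). By \eqref{eq:smallness}, we have
\(2ar_*=1-\sqrt{1-h}<1\), and hence \(\varepsilon+ar_*^2=r_*\). We seek the
fixed points in \(\overline B_{r_*}\) of
\[
 \K(y)=y-\F(\bar f+Ry),\qquad \norm{y}<\rho/\gamma .
\]
Since \(D\K(y)=\bigl(D\F(\bar f)-D\F(\bar f+Ry)\bigr)R\) has norm at most
\(2a\norm{y}\), we obtain from \eqref{eq:ftc} that
\begin{equation}\label{eq:difference}
 \norm{\K(y)-\K(z)}\le a\bigl(\norm{y}+\norm{z}\bigr)\norm{y-z}.
\end{equation}
As \(2ar_*<1\), there is at most one fixed point in \(\overline B_{r_*}\).

For existence, we set \(y_0=0\), \(y_{n+1}=\K(y_n)\), and
\(s_n=\sum_{j=1}^n\norm{y_j-y_{j-1}}\), so that \(s_0=0\) and
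\(\norm{y_n}\le s_n\). If \(y_0,\dots,y_n\) are defined and \(s_n\le r_*\),
then \(y_{n+1}\) is defined, and \eqref{eq:difference} gives
\begin{equation}\label{eq:length}
\begin{aligned}
 s_{n+1}
 &=\norm{\F(\bar f)}+\sum_{j=1}^n\norm{\K(y_j)-\K(y_{j-1})}\\
 &\le\varepsilon+a\sum_{j=1}^n(s_j+s_{j-1})(s_j-s_{j-1})
 =\varepsilon+as_n^2\le r_* .
\end{aligned}
\end{equation}
By induction, \(\sum_{j\ge1}\norm{y_j-y_{j-1}}\le r_*\). Thus \(y_n\)
converges to a point \(y^*\in\overline B_{r_*}\), and \(\K(y^*)=y^*\) by
continuity.

Finally, \(\norm{Ry^*}\le\gamma r_*\). If \(z\in\overline B_{r_*}\) and
\(\F(\bar f+Rz)=0\), then \(\K(z)=z\), so \(z=y^*\).
\end{proof}

\section{The limiting case and sharpness}\label{sec:limit}

The proof of Theorem~\ref{thm:main} does not depend on this section. We record
here that the same two inequalities recover the refinements that are
classically obtained by the majorant method; see \cite{KA,KZ}.

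\begin{proposition}\label{prop:limit}
Theorem~\ref{thm:main} remains true if \(\V\) and \(\E\) are Banach spaces,
\eqref{eq:lipschitz} is assumed only for \(w=\bar f\), and \(h<1\) is replaced
by \(h\le1\). Under these hypotheses and for \(L>0\), every \(z\ne y^*\) with
\(\norm{z}<\rho/\gamma\) and \(\F(\bar f+Rz)=0\) satisfies
\[
 \norm{z}\ge r_{**}:=\frac{1+\sqrt{1-h}}{L\gamma^2}.
\]
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses no inner product, and it uses
\eqref{eq:lipschitz} only with \(w=\bar f\). The strict inequality \(h<1\)
enters only in the uniqueness statement. Hence \eqref{eq:difference},
\eqref{eq:length}, and the construction of \(y^*\) remain valid.

Let \(L>0\), and let \(z\ne y^*\) be a fixed point of \(\K\). From
\eqref{eq:difference}, we obtain
\begin{equation}\label{eq:separation}
 a\bigl(\norm{y^*}+\norm{z}\bigr)\ge1,
\end{equation}
and therefore \(\norm{z}\ge1/a-r_*=r_{**}\).

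It remains to exclude \(\norm{z}\le r_*\) when \(h=1\), in which case \(L>0\)
and \(2ar_*=1\). For such a point \(z\), we claim that
\(s_n+\norm{z-y_n}\le r_*\) for all \(n\). This holds for \(n=0\). If it holds
for \(n\), then \eqref{eq:length} and \eqref{eq:difference} give
\[
 s_{n+1}+\norm{z-y_{n+1}}
 \le\varepsilon+as_n^2+a(r_*+s_n)(r_*-s_n)=r_* .
\]
Using \(\norm{y_n}\le s_n\) and letting \(n\to\infty\), we find
\(\norm{y^*}+\norm{z-y^*}\le r_*\). Thus \(\norm{y^*}<r_*\), so
\(a(\norm{y^*}+\norm{z})<2ar_*=1\). This contradicts \eqref{eq:separation}.
\end{proof}

\begin{remark}\label{rem:sharp}
The standard scalar example shows that these constants cannot be improved. For
\(L,\gamma,\varepsilon>0\), we take \(\V=\E=\R\), \(\rho=\infty\),
\(\bar f=0\), \(Ry=\gamma y\), and \(\F(f)=f/\gamma-\varepsilon-Lf^2/2\). Then
\(\K(y)=\varepsilon+ay^2\) and \(s_{n+1}=\varepsilon+as_n^2\). The fixed points
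are \(r_*\) and \(r_{**}\) if \(h\le1\), and there are none if \(h>1\). At
\(h=1\), we have \(\K'(r_*)=1\), so \(\K\) is not a contraction on
\(\overline B_{r_*}\).
\end{remark}

\section{Discussion and conclusion}\label{sec:conclusion}

Both standard proofs can be started from \eqref{eq:difference}, and for
\(h<1\) both can obtain uniqueness as we do. We compare the existence
arguments in this most economical form.

The contraction proof first checks that \(\K\) maps \(\overline B_{r_*}\) into
itself and has Lipschitz constant \(q=2ar_*<1\) there. The proof of the Banach
theorem then establishes \(\norm{y_{n+1}-y_n}\le q^n\varepsilon\) by induction
and sums a geometric series. The resulting length bound is
\(\varepsilon/(1-q)=\varepsilon/\sqrt{1-h}\). For \(0<h<1\), this bound exceeds
\(r_*\), which is why invariance of the ball needs its own step. It also
diverges as \(h\to1\). In our proof, \eqref{eq:length} gives the exact bound
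\(r_*\) and replaces the invariance check, the geometric decay estimate, and
the summation.

The majorant proof introduces the sequence \(t_0=0\),
\(t_{n+1}=\varepsilon+at_n^2\). It shows by induction that this sequence is
nondecreasing and bounded by \(r_*\), and then, again by induction, that
\(\norm{y_{n+1}-y_n}\le t_{n+1}-t_n\). We use the same difference of squares,
but we apply it to the actual lengths. The only inductive claim that remains
is \(s_n\le r_*\).

The simplification is modest, because the earlier proofs are already short. If
the Banach theorem is quoted without proof, the contraction argument can be
written in about as much space as ours. In that space, our argument proves the
full theorem directly from \eqref{eq:ftc} and completeness. It also gives
existence at \(h=1\), where contraction on the ball can fail by
Remark~\ref{rem:sharp}. We have not addressed the separate Newton convergence
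theorem \cite[Theorem~3.2]{NTT} or the validated computation of
\(\varepsilon\), \(\gamma\), and \(L\).

\section*{Acknowledgements}

\paragraph{\bf AI Use Declaration} This paper was written by the AI system
Claude. No proof in it relies on computation.

\end{document}
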